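# The Least Likely Sample of the Laplacian k-DPP on Large Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wehbe and Wicker (2021) make a mixing time bound for k-DPP sampling explicit by bounding from below the probability of the starting set, when the kernel is the pseudo-inverse of the normalized Laplacian. We determine how far such a lower bound can be improved. Over connected simple graphs on $n$ vertices, the least probability of a $k$-set is $(\Theta(k/n))^{3k-1}$ for $2\le k<n$, and it is of order $n^{-5/2}$ for $k=1$. When $k$ and $n/k$ both tend to infinity, it equals $((c_*+o(1))k/n)^{3k-1}$ for an explicit constant $c_*\approx1.673$, attained by combs whose teeth end in cliques. We also give bounds in terms of the number of edges and of the spectral gap.

AMS (2000) *subject classification.* Primary 05C50; Secondary 60J10.

*Keywords and phrases.* Determinantal point process, Laplacian kernel, Extremal graph, Effective resistance, Mixing time

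## 1 Introduction

Determinantal point processes (DPPs) go back to the work of Macchi (1975) on fermions. In machine learning they serve to select diverse subsets, often in the fixed-size form called a k-DPP (Kulesza and Taskar, 2011). To avoid diagonalizing a large kernel, Kang (2013) proposed sampling them with a Metropolis chain. Anari et al. (2016) bounded its mixing time in terms of the probability of the starting set, and Hermon and Salez (2023) greatly weakened the dependence on that probability.

Wehbe and Wicker (2021) use this chain to sample vertices of a graph, taking as kernel the pseudo-inverse of the normalized Laplacian. Their contribution is a lower bound on the probability of a $k$-set. They report that it is vacuous on dozens of real graphs and ask for bounds of more general use.

The closest other results concern individual eigenvalues. Landau and Odlyzko (1981) showed that the least possible spectral gap is of order $n^{-3}$, and Aksoy et al. (2018) found the constant 54. Lyons and Oveis Gharan (2018) bounded the $i$-th positive eigenvalue below by a multiple of $(i/n)^3$. With a routine estimate of principal minors, their theorem shows that every $k$-set has probability at least $(ck/n)^{3k}$.

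Here we solve the extremal problem for the probability itself. The right exponent is $3k-1$ for $k\ge2$ and $5/2$ for $k=1$, and we find the best constant $c$ when $k\to\infty$ and $n/k\to\infty$. The main step is to maximize, on the exponential scale, the $k$-th elementary symmetric function of the inverse eigenvalues. We reduce an arbitrary graph to a tree carrying point masses, and then prove a sharp determinant inequality for such trees. Our examples are built from cliques and long paths, as are those of Landau and Odlyzko (1981) and Brightwell and Winkler (1990).

Section 2 fixes the notation, and Section 3 recalls the chain and the known bounds. The results are stated and proved in Section 4 and discussed in Section 5.

## 2 Background

**2.1. Determinantal Point Processes.** Let $L$ be a positive semidefinite matrix indexed by a set $V$, and let $L_X$ be its principal submatrix on $X\subseteq V$. The k-DPP with kernel $L$ is the law

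$$\mathcal P_L^k(X)=\frac{\det L_X}{Z_k},\qquad |X|=k.$$

The normalizing constant $Z_k$ is the elementary symmetric function $e_k$ of the eigenvalues of $L$, with $Z_0=1$. Since $\det(I+qL)=\sum_kZ_kq^k$,

$$Z_k\le q^{-k}\det(I+qL)\qquad\text{for all }q>0.\tag{2.1}$$

**2.2. About the Laplacian Kernel.** Throughout, $G=(V,E)$ is a connected simple unweighted graph with $n\ge2$ vertices, $m$ edges and degrees $d_v$, and $1\le k<n$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

The normalized Laplacian $\mathcal L=I-D^{-1/2}AD^{-1/2}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. The kernel is $L=\mathcal L^\dagger$, whose positive eigenvalues are $\rho_i=1/\lambda_{i+1}$. For $f:V\to\mathbb R$, put

$$\mathcal E(f)=\sum_{uv\in E}(f(u)-f(v))^2,\qquad \|f\|^2=\sum_vd_vf(v)^2=\sum_{uv\in E}\big(f(u)^2+f(v)^2\big).$$

The $\lambda_i$ are the min-max values of $\mathcal E(f)/\|f\|^2$. With $\pi(v)=d_v/(2m)$ and $\pi(f)=\sum_v\pi(v)f(v)$, we have

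$$L_{xx}=d_x\max_{f\text{ nonconstant}}\frac{(f(x)-\pi(f))^2}{\mathcal E(f)}.\tag{2.2}$$

Write $\mathcal E_F$ for the part of $\mathcal E$ coming from $F\subseteq E$. If $F$ contains a path of at most $t$ edges from $u$ to $v$, the Cauchy-Schwarz inequality gives

$$(f(u)-f(v))^2\le t\,\mathcal E_F(f).\tag{2.3}$$

We use some standard facts on the effective resistance $R$ (Lyons and Peres, 2016). It is a metric, it is at most 1 on each edge, and its sum over the edges is $n-1$. The diagonal entries of $(\mathcal L_{V\setminus\{x\}})^{-1}$ are $d_vR(x,v)$.

**Theorem 1** (Lyons and Oveis Gharan, 2018). *For $1\le i<n$, we have $\rho_i\le(20n/i)^3$.*

It follows that $\log\det(I+qL)\le nq^{1/3}\int_0^\infty\log(1+(20/t)^3)\,dt$. Taking $q=(k/n)^3$ in Eq. (2.1) yields

$$Z_k\le(Cn/k)^{3k}.\tag{2.4}$$

## 3 Sampling and Mixing Time

From a state $X$, the chain chooses $x\in X$ and $y\notin X$ uniformly. It moves to $X'=(X\setminus\{x\})\cup\{y\}$ with probability $\frac12\min\{1,\det L_{X'}/\det L_X\}$. Let $\tau_X(\epsilon)$ be its total variation mixing time from $X$.

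**Theorem 2** (Anari et al., 2016). *For $0<\epsilon<1$ and $X$ in the support of $\mathcal P_L^k$,*

$$\tau_X(\epsilon)\le2kn\log\frac1{\epsilon\,\mathcal P_L^k(X)}.$$

Wehbe and Wicker (2021) combine this with the estimate

$$\mathcal P_L^k(X)\ge\Big(\frac{\lambda^*k}{2en}\Big)^k.\tag{3.1}$$

Their $\lambda^*$ depends on a vertex $j$ through $d_j$ and $\mu_j=(\sum_{i\sim j}1/(d_id_j))^{1/2}$. It is the positive part of the smaller eigenvalue of a symmetric $2\times2$ matrix with diagonal entries $d_j/m$ and $\lambda_2-\mu_j$, and squared off-diagonal entry $d_j(1+\mu_j^2)/(2m)$. Hence $\lambda^*\le d_j/m$, and $\lambda^*>0$ requires $\lambda_2>(1+\mu_j)^2/2>1/2$.

Their derivation passes through the inequality $\det L_X\ge2^{-k}$, which fails at the centre of a star, where $L_{xx}=1/4$. We therefore use none of its steps. The quantity we study is

$$p(n,k)=\min_G\ \min_{|X|=k}\mathcal P_L^k(X),$$

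where $G$ ranges over the connected simple graphs on $n$ vertices.

## 4 The Least Likely Set

Let $\alpha$ be the larger of the two roots in $(0,1)$ of $3(1-\alpha)=4e^{-3\alpha}$, and set

$$\kappa=\big(4\alpha^2(1-\alpha)\big)^{1/3},\qquad c_*=\frac3{e\kappa}.$$

Numerically, $\alpha\approx0.9141$, $\kappa\approx0.6597$ and $c_*\approx1.673$.

**4.1. Principal Minors.** The first lemma shows that a large trace forces every principal minor to be large. This accounts for the exponents $3k-1$ and $5/2$.

**Lemma 1.** *Every $k$-set $X$ satisfies*

$$\det L_X\ge\frac1{4k^4}\max\Big\{1,\frac{Z_1^2}{k^3n^5}\Big\}.$$

*If $X$ consists of leaves with a common neighbour, then $\det L_X\le kn$.*

*Proof.* Let $f$ vanish outside $X$. The edges leaving $X$ contribute at most $\mathcal E(f)$ to $\|f\|^2$. Each vertex of $X$ is within distance $k$ of $V\setminus X$, so by Eq. (2.3) the edges inside $X$ contribute at most $k^2(k-1)\mathcal E(f)$. Hence $\mathcal L_X\succeq k^{-3}I$.

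Put $\Pi=L^{1/2}\mathcal L^{1/2}=I-\sqrt\pi\sqrt\pi^{\,T}$. The columns of $L^{1/2}$ and $\mathcal L^{1/2}$ indexed by $X$ have Gram matrix

$$\begin{pmatrix}L_X&\Pi_X\\ \Pi_X&\mathcal L_X\end{pmatrix}.$$

Taking a Schur complement gives $L_X\succeq Q:=\Pi_X(\mathcal L_X)^{-1}\Pi_X$. The eigenvalues of $Q$ are at most $k^3$.

Hadamard's inequality gives $\det\mathcal L_X\le1$. Since $\sum_{v\in X}d_v\le k(k-1)+\sum_{v\notin X}d_v$, we also have $\det\Pi_X=1-\pi(X)\ge1/(2k^2)$. Thus $\det Q\ge1/(4k^4)$.

Fix $x\in X$. The ordered eigenvalues of $L_X$ dominate those of $Q$, and the largest is at least $L_{xx}$. Therefore

$$\det L_X\ge\frac1{4k^4}\max\{1,L_{xx}/k^3\}.$$

Now take $f=R(x,\cdot)$ in Eq. (2.2). The triangle inequality gives $\mathcal E(f)\le\sum_{uv\in E}R(u,v)^2\le n$. By interlacing, $2m\,\pi(f)=\operatorname{tr}(\mathcal L_{V\setminus\{x\}})^{-1}\ge Z_1$. As $2m\le n^2$, we obtain $L_{xx}\ge Z_1^2/n^5$, which proves the first claim.

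For the second, vectors supported on $X$ with zero sum are fixed by $\mathcal L$, and hence by $L$. So $k-1$ eigenvalues of $L_X$ equal 1. The remaining one is at most $\operatorname{tr}L_X$, which is at most $kn$ by Eqs. (2.2) and (2.3). ∎

**4.2. Reduction to a Tree.** A clique on $a$ vertices has volume about $a^2$. The next lemma says that, at low frequencies, every graph is dominated by a tree in which a mass $a^2$ costs $a$ vertices. The clusters in the proof come from a variant of ball growing (Awerbuch, 1985).

**Lemma 2.** *For each $\eta\in(0,1)$ there is $s_0$ with the following property. For every $s\ge s_0$ and every $G$, there are a set $S\subseteq V$, a subtree $T$ of $G$ with $\ell$ edges and root $o$, and numbers $a_v\ge0$ for $v\in T$, such that*

$$|S|\le\eta n/s,\qquad \ell+\sum_{v\in T}a_v\le(1+\eta)n,$$

*and every $f$ vanishing on $S\cup\{o\}$ satisfies*

$$\|f\|^2\le(1+\eta)\sum_{v\in T}a_v^2f(v)^2+\eta s^3\mathcal E(f).\tag{4.1}$$

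*Proof.* Fix an integer $J\ge4/\eta$ and put $\delta=1/J$. Below, $s$ is large in terms of $\eta$ alone, and $S=S_1\cup S_2$.

*Step 1: high degrees.* Let $H=\{v:d_v>s^{5/4}\}$. Mark each vertex independently with probability $\delta/s$. Let $S_1$ consist of the marked vertices and of those $v\in H$ with fewer than $\delta d_v/(2s)$ marked neighbours. By Chernoff's bound,

$$\mathbb E|S_1|\le n\big(\delta/s+e^{-\delta s^{1/4}/8}\big)\le2\delta n/s.$$

Fix an outcome with $|S_1|\le2\delta n/s$. As $f$ vanishes on $S_1$, summing over the edges from $H\setminus S_1$ to $S_1$ gives $\sum_{v\in H}d_vf(v)^2\le(2s/\delta)\mathcal E(f)$. Moreover $f(u)^2+f(v)^2\le3f(v)^2+2(f(u)-f(v))^2$. So the edges meeting $H$ contribute at most $(6s/\delta+2)\mathcal E(f)$ to $\|f\|^2$.

*Step 2: clusters.* Start with $G-H$ and repeat the following while an edge remains. In the current graph, choose a vertex $z$ of maximum degree $d$, and let $B_i$ be the ball of radius $i$ about $z$. Take the first $i\ge1$ such that

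$$|B_i|\ge2d\quad\text{or}\quad|B_{i+1}|\le(1+\delta)|B_i|.$$

Since $|B_1|=d+1$ and $(1+\delta)^J\ge2$, we have $i\le J+1$. If $|B_i|\ge2d$, let the cluster $K$ consist of $2d$ vertices nearest to $z$. Otherwise let $K=B_i$. Call $z_K=z$ its centre, let $E_K$ be the set of current edges meeting $K$, and delete $K$.

The clusters are disjoint and connected, and the sets $E_K$ partition the edges of $G-H$. In the first case $2|E_K|\le2d|K|=|K|^2$. In the second, at most $\delta|K|$ outside vertices are adjacent to $K$. So in both cases

$$2|E_K|\le(1+2\delta)|K|^2\le6s^{5/2}.$$

Each endpoint $v$ of an edge of $E_K$ is joined to $z_K$ by at most $J+2$ edges of $E_K$. Hence $f(v)^2\le(1+\delta)f(z_K)^2+(J+2)^2\mathcal E_{E_K}(f)$. Since $(1+\delta)(1+2\delta)\le1+\eta$, the edges of $G-H$ contribute to $\|f\|^2$ at most

$$(1+\eta)\sum_K|K|^2f(z_K)^2+6s^{5/2}(J+2)^2\mathcal E(f).\tag{4.2}$$

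*Step 3: large clusters.* Call $K$ large if $|K|\ge\delta^3s$. The number $r$ of large clusters is at most $n/(\delta^3s)$. If $r=0$, let $T$ be any single vertex.

Otherwise contract each large cluster in $G$, and take a minimal subtree containing the $r$ contracted vertices. It has fewer than $n-\sum_{K\text{ large}}|K|+r$ edges. All its leaves are contracted vertices, so the degrees of the contracted vertices sum to at most $2r$.

Undo the contraction. Whenever an edge of the subtree ends in a large cluster, join that endpoint to the centre by at most $J+1$ edges. Let $T$ be a spanning tree of the resulting connected graph, which contains the centres of all large clusters.

Set $a_{z_K}=|K|$ for large $K$ and $a_v=0$ elsewhere, and choose any root $o$. Then

$$\ell+\sum_va_v\le n+r(2J+3)\le(1+\eta)n.$$

*Step 4: small clusters.* We use a standard separation fact. In a tree with nonnegative vertex weights of total $W$, one can delete at most $j$ vertices so that each component weighs at most $W/(j+1)$. Indeed, root the tree, delete a deepest vertex whose subtree weighs more than $W/(j+1)$, set that subtree aside, and repeat.

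Apply this twice to a spanning tree of $G$, with $j=\lfloor\delta n/s\rfloor$. First use unit weights. Then use weight $|K|^2$ at the centre of each small cluster, for a total of at most $\delta^3sn$. Let $S_2$ be the set of deleted vertices, so that $|S_2|\le2\delta n/s$.

After removing $S_2\cup\{o\}$, each component has at most $s/\delta$ vertices and weight at most $\delta^2s^2$. Each is adjacent to a zero of $f$, and the sets of tree edges meeting different components are disjoint. By Eq. (2.3),

$$\sum_{K\text{ small}}|K|^2f(z_K)^2\le\delta s^3\mathcal E(f).$$

Insert this in Eq. (4.2) and add the contribution from Step 1. The total coefficient of $\mathcal E(f)$ is at most $2\delta s^3+6s^{5/2}(J+2)^2+6s/\delta+2\le\eta s^3$. Finally, $|S|\le4\delta n/s\le\eta n/s$. ∎

**4.3. The Normalizing Constant.** The constant $\kappa$ comes from the following inequality.

**Lemma 3.** *Let $T$ be a tree with $\ell$ edges and root $o$. Let $\Delta$ be its combinatorial Laplacian with the row and column of $o$ removed, and let $M=\operatorname{diag}(a_v^2)_{v\ne o}$ with $a_v\ge0$. For all $q,\theta>0$,*

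$$\log\det(I+q\Delta^{-1}M)\le\kappa q^{1/3}\Big(\ell+\sum_va_v\Big),\tag{4.3}$$

$$\log\det(I+q\Delta^{-1}M)\le\theta\ell+\frac q{4\theta}\sum_va_v^2.\tag{4.4}$$

*Proof.* Put $\psi(x)=\log x+1/x$, so that $\psi'\le1/4$. Call $\phi:[0,\infty)\to[0,\infty)$ *admissible* if $\phi(0)=0$, $\phi$ is subadditive, and $\phi-\psi$ is nondecreasing on $(0,\infty)$. We claim that every admissible $\phi$ satisfies

$$\log\det(I+q\Delta^{-1}M)\le\theta\ell+\sum_{v\neq o}\phi(qa_v^2/\theta).\tag{4.5}$$

Starting from the leaves, define

$$y_v=qa_v^2+\sum_{w\text{ child of }v}y'_w,\qquad y'_v=\frac{y_v}{1+y_v}.$$

Gaussian elimination on $\Delta+qM$ in the same order has pivots $1+y_v$. In particular $\det\Delta=1$, and the left side of Eq. (4.5) equals $\sum_{v\ne o}\log(1+y_v)$. If $y_v>0$, then

$$\log(1+y_v)=\theta+\psi(y_v/\theta)-\psi(y'_v/\theta)\le\theta+\phi(y_v/\theta)-\phi(y'_v/\theta).$$

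The resulting inequality also holds when $y_v=0$. By subadditivity,

$$\log(1+y_v)\le\theta+\phi(qa_v^2/\theta)+\sum_{w\text{ child of }v}\phi(y'_w/\theta)-\phi(y'_v/\theta).$$

Sum over $v\neq o$. The terms in $y'$ cancel, except for nonpositive terms at the children of $o$. This proves Eq. (4.5). The admissible choice $\phi(x)=x/4$ gives Eq. (4.4).

For Eq. (4.3), take

$$\phi(x)=\begin{cases}x\log\frac43,&0\le x\le1,\\[2pt] \psi(x)-1+\log\frac43,&x\ge1.\end{cases}$$

Since $\log\frac43>\frac14$, the function $\phi-\psi$ is nondecreasing and $\phi$ has Lipschitz constant $\log\frac43$. The latter gives $\phi(x+y)\le\phi(x)+\phi(y)$ when $\min\{x,y\}\le1$. If $x,y\ge1$, put $w=1/x+1/y$. As $1/(x+y)\le w/4$,

$$\phi(x+y)-\phi(x)-\phi(y)\le\log\frac{3w}4-\frac{3w}4+1\le0.$$

So $\phi$ is admissible.

Next we maximize $\phi(x)/\sqrt x$, which increases on $(0,1]$. For $x>1$ put $t=1-1/x$. The derivative has the sign of

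$$2x\phi'(x)-\phi(x)=3t+\log(1-t)-\log\tfrac43.$$

This is concave in $t$, negative near 0 and 1, and positive at $2/3$. Its larger zero is $\alpha$. The maximum is therefore attained at $x=1$ or at $x=1/(1-\alpha)$. The values there are $\log\frac43<0.29$ and $2\alpha\sqrt{1-\alpha}=\kappa^{3/2}>0.53$.

Thus $\phi(x)\le\kappa^{3/2}\sqrt x$ for all $x\geq 0$. With $\theta=\kappa q^{1/3}$ this gives $\phi(qa_v^2/\theta)\le\theta a_v$, and Eq. (4.5) yields Eq. (4.3). ∎

**Lemma 4.** *As $q\to0$, uniformly in $n$ and $G$,*

$$\log\det(I+qL)\le(\kappa+o(1))\,nq^{1/3}.$$

*Consequently, if $n/k\to\infty$, then $Z_k\le\big((1+o(1))\,n/(c_*k)\big)^{3k}$ uniformly in $G$.*

*Proof.* Fix $\eta$ and apply Lemma 2 with $s=q^{-1/3}$. Put $j=|S|$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Delta^{-1}M$ for the resulting tree, followed by zeros.

If $f(o)=0$, then $i-1$ further linear conditions ensure that $\sum_va_v^2f(v)^2\le\sigma_i\mathcal E_T(f)\le\sigma_i\mathcal E(f)$. Together with $f|_S=0$, this makes at most $i+j$ conditions. By Eq. (4.1) and the min-max principle, $\rho_{i+j}\le(1+\eta)\sigma_i+\eta s^3$ whenever $i+j<n$. Equivalently,

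$$1+q\rho_{i+j}\le(1+\eta)(1+q\sigma_i).$$

Now split the sum $\log\det(I+qL)=\sum_i\log(1+q\rho_i)$ into three parts.

- By Theorem 1, the indices $i\le j$ contribute at most $\frac ns\int_0^\eta\log(1+(20/t)^3)\,dt$.
- By Eq. (4.3), the indices $j<i\le\eta^{-1/2}n/s$ contribute at most $\frac ns\big(\kappa(1+\eta)+\eta^{1/2}\big)$.
- For every real $u>0$ we have $\sum_{i>u}i^{-3}\le\frac32u^{-2}$. So by Theorem 1 the remaining indices contribute at most $C\eta n/s$.

As $\eta$ is arbitrary, the first claim follows. For the second, take $q=(3k/(\kappa n))^3$ in Eq. (2.1). ∎

**4.4. Combs of Cliques.** Let $r,a\ge2$ and $b,h\ge0$ be integers with $b+h\ge1$ and $r(a+b+h)\le n$. Take a path of $rb$ edges starting at a vertex $o$. For $i=1,\dots,r$, attach to it, at distance $ib$ from $o$, a path of $h$ edges. Complete the far end $w_i$ of that path to a clique of order $a$, using new vertices.

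At least $r-1$ of the $n$ vertices remain, and we attach them to $o$ as leaves. We call this graph the *comb* with parameters $(r,a,b,h)$. It has $n-1+r\binom{a-1}2$ edges.

**Lemma 5.** *In this comb, $\rho_i\ge a(a-1)h$ for $i<r$. If $k<r$, some $k$-set has probability at most $kn/Z_k$, and for $0\le j\le k+1$,*

$$Z_k\ge\frac{(a(a-1))^k}{r^2(b+h)}\binom{r+j}{2j}\binom{r-j}{k+1-j}\,b^jh^{k+1-j},\tag{4.6}$$

*with the convention $0^0=1$.*

*Proof.* The probability bound is Lemma 1 applied to $k$ leaves at $o$.

Let $N=(\min\{i,i'\})_{i,i'\le r}$ and $\Sigma=hI+bN$. The matrix $\Sigma$ is positive definite, with eigenvalues $\sigma_1\ge\dots\ge\sigma_r\ge h$. For $g\in\mathbb R^r$, inject current $g_i$ at $w_i$ and ground $o$. The resulting potential $f$ equals $(\Sigma g)_i$ on the $i$-th clique. Hence

$$\mathcal E(f)=g^T\Sigma g,\qquad\|f\|^2\ge a(a-1)\,g^T\Sigma^2g.$$

Letting $g$ range over the span of the first $i+1$ eigenvectors of $\Sigma$ gives $\rho_i\ge a(a-1)\sigma_{i+1}$. This proves the first claim, and shows that

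$$\frac{Z_k}{(a(a-1))^k}\ge e_k(\sigma_2,\dots,\sigma_r)\ge\frac{e_{k+1}(\sigma_1,\dots,\sigma_r)}{\operatorname{tr}\Sigma}.$$

Here $\operatorname{tr}\Sigma\le r^2(b+h)$.

The principal minor of $N$ on $i_1<\dots<i_j$ is $i_1(i_2-i_1)\cdots(i_j-i_{j-1})$. The sum of these minors is the coefficient of $z^r$ in $z^j(1-z)^{-2j-1}$, namely $\binom{r+j}{2j}$. Therefore

$$e_{k+1}(\sigma_1,\dots,\sigma_r)=\sum_{j=0}^{k+1}\binom{r+j}{2j}\binom{r-j}{k+1-j}b^jh^{k+1-j}.$$

Keeping one term gives Eq. (4.6). ∎

**4.5. Extremal Theorems.** We can now prove the main result.

**Theorem 3.** *(i) For all $n\ge2$, we have $\frac14n^{-5/2}\le p(n,1)\le Cn^{-5/2}$.*

*(ii) For all $2\le k<n$, we have $(ck/n)^{3k-1}\le p(n,k)\le(Ck/n)^{3k-1}$.*

*(iii) If $k\to\infty$ and $n/k\to\infty$, then*

$$p(n,k)=\Big((c_*+o(1))\frac kn\Big)^{3k-1},\qquad\max_GZ_k=\Big((1+o(1))\frac n{c_*k}\Big)^{3k}.$$

*One sequence of combs attains both rates.*

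*Proof.* (i) By Lemma 1, each vertex has probability at least $\frac14\max\{1/Z_1,Z_1/n^5\}\ge\frac14n^{-5/2}$.

For the upper bound we may assume that $n$ is large. Put $a=\lfloor n^{3/4}\rfloor$ and $h=\lfloor n/6\rfloor$. Join cliques of orders $\lfloor n/3\rfloor$ and $a$ by a path of $2h$ edges. Attach the remaining vertices as leaves to a vertex of the larger clique, and let $x$ be one of these leaves.

The vertices at distance more than 2 from $x$ have $\pi$-mass $O(n^{-1/2})$. If $\mathcal E(f)=1$, Eq. (2.3) then gives $|f(x)-\pi(f)|\le\sqrt2+\sqrt n\,O(n^{-1/2})$. So $L_{xx}=O(1)$ by Eq. (2.2).

For each clique, take the function that equals 1 on that clique and its leaves, decreases linearly to 0 at the midpoint of the path, and vanishes beyond it. These two functions are orthogonal for both quadratic forms, and their Rayleigh quotients are at most $1/(a(a-1)h)$. Thus $Z_1\ge\rho_1\ge cn^{5/2}$, which proves (i).

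*Lower bounds on $p(n,k)$ in (ii) and (iii).* Put $s=n/k$. Since $Z_k\le Z_1^2Z_{k-2}$, Lemma 1 gives

$$\mathcal P_L^k(X)\ge\frac1{4k^7n^5Z_{k-2}}=\frac1{4k^{12}s^5Z_{k-2}}.$$

By Eq. (2.4), $Z_{k-2}\le(Cs)^{3k-6}$, and this is trivial for $k=2$. The lower bound in (ii) follows. Under the hypotheses of (iii), Lemma 4 gives $Z_{k-2}\le e^{o(k)}(s/c_*)^{3k-6}$, and the lower bound in (iii) follows. Lemma 4 also supplies the upper bound on $\max_GZ_k$.

*Upper bound in (ii).* If $n<4(k+1)$, the bound is trivial for $C\ge6$. Otherwise take the comb with $r=k+1$, $b=0$ and $a=h=\lfloor n/(2r)\rfloor\ge s/6$. Lemma 5 gives $Z_k\ge(a^3/2)^k$, so $p(n,k)\le k^2s\,(Cs^{-3})^k$. This has the required form.

*Upper bound in (iii).* Put $j=\lfloor k/(3\alpha)\rfloor$ and $t=(3\alpha-1)/2$. Take the comb with

$$r=3j,\qquad a=\Big\lfloor\frac{2\alpha s}3\Big\rfloor,\qquad b=\Big\lfloor\frac s9\Big\rfloor,\qquad h=\Big\lfloor\frac{2ts}9\Big\rfloor.$$

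Then $r(a+b+h)\le(k/\alpha)\alpha s=n$, and $r>k$ for large $k$. Since $(k+1-j)/(2j)\to t\in(0,1)$, Stirling's formula gives

$$\binom{4j}{2j}=e^{o(k)}16^j,\qquad\binom{2j}{k+1-j}=e^{o(k)}\,t^{\,j-k}(1-t)^{k-3j}.$$

Also $b^jh^{k+1-j}/(b+h)=e^{o(k)}(s/9)^k(2t)^{k-j}$. Substituting in Eq. (4.6), we obtain

$$Z_k\ge e^{o(k)}\Big(\frac{8\alpha^2(1-t)s^3}{81}\Big)^k\Big(\frac2{1-t}\Big)^{3j}.$$

By the definition of $\alpha$, we have $1-t=\frac32(1-\alpha)=2e^{-3\alpha}$. The first bracket therefore equals $(\kappa s/3)^3$, and the last factor equals $e^{9\alpha j}=e^{3k+O(1)}$. Hence $Z_k\ge e^{o(k)}(s/c_*)^{3k}$. By Lemma 5, some $k$-set has probability at most $k^2s/Z_k\le e^{o(k)}(c_*/s)^{3k-1}$. ∎

The bound of Eq. (3.1) involves $m$ and $\lambda_2$. The same lemmas show what each of these parameters can guarantee.

**Theorem 4.** *For every connected simple graph and every $k$-set $X$ with $1\le k<n$,*

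$$\mathcal P_L^k(X)\ge\frac1{4k^4}\Big(\frac{2k^2}{e^2mn}\Big)^k,\tag{4.7}$$

$$\mathcal P_L^k(X)\ge\frac1{4k^4}\Big(\frac k{en}\max\Big\{\lambda_2,\frac{\lambda_2^{2/3}}{30}\Big\}\Big)^k.\tag{4.8}$$

*These bounds are sharp in the following senses.*

*(a) If $k/\log n\to\infty$, $m/n\to\infty$ and $mk/n^2\to0$, there are connected graphs with $n$ vertices and at most $m$ edges in which some $k$-set has probability at most $\big((2+o(1))k^2/(e^2mn)\big)^k$.*

*(b) If $a\ge2$ is an integer and $\log n\le k\le n/(2a)-1$, there is a connected graph on $n$ vertices with $\frac13a^{-3}\le\lambda_2\le2a^{-3}$ in which some $k$-set has probability at most $(C\lambda_2^{2/3}k/n)^k$.*

*Proof.* Take a rooted spanning tree of $G$ with $a_v^2=d_v$. The min-max argument of Lemma 4, with $S=\emptyset$ and no error term, shows that $\rho_i$ is at most the $i$-th largest eigenvalue of $\Delta^{-1}M$. So Eq. (4.4) gives

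$$\log\det(I+qL)\le\theta n+\frac{mq}{2\theta}.$$

For $\theta=k/n$ and $q=2k^2/(mn)$, the right side is $2k$. Now Eq. (4.7) follows from Eq. (2.1) and Lemma 1.

Next, $Z_k\le Z_1^k/k!\le(eZ_1/k)^k$. Clearly $Z_1\le n/\lambda_2$, and Theorem 1 gives

$$Z_1\le\int_0^\infty\min\{\lambda_2^{-1},(20n/u)^3\}\,du=30n\lambda_2^{-2/3}.$$

With Lemma 1, this proves Eq. (4.8).

(a) The hypotheses allow us to choose an integer $a$ with $m/n=o(a)$ and $a=o(\sqrt{m/k})$. Put $r=\lfloor2(m-n)/a^2\rfloor$, $b=\lfloor n/r\rfloor-a$ and $h=0$. This comb has at most $m$ edges. Moreover $a\to\infty$, $r/k\to\infty$, $ra^2\sim2m$ and $rb\sim n$. Taking $j=k+1$ in Eq. (4.6) gives

$$Z_k\ge\frac{(a(a-1)b)^k\,(r-k)^{2k+2}}{r^2\,(2k+2)!}=\Big((1+o(1))\frac{e^2mn}{2k^2}\Big)^k.$$

Since $kn=e^{o(k)}$, Lemma 5 proves (a).

(b) Take $r=\lfloor n/(2a)\rfloor>k$, $b=0$ and $h=a$. Each component of $G-o$ has degree sum at most $a^2+a$ in $G$ and lies within distance $a+1$ of $o$. By Eq. (2.3), $\|f\|^2\le3a^3\mathcal E(f)$ whenever $f(o)=0$. Hence $\lambda_2\ge\frac13a^{-3}$.

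Lemma 5 gives $\rho_i\ge a^3/2$ for $i<r$, and in particular $\lambda_2\le2a^{-3}$. As $r-1\ge n/(6a)$,

$$Z_k\ge\binom{r-1}k\Big(\frac{a^3}2\Big)^k\ge\Big(\frac{na^2}{12k}\Big)^k.$$

Since $kn\le e^{2k}$, Lemma 5 proves (b). ∎

## 5 Discussion and Conclusion

Whenever Eq. (3.1) is not vacuous, we have $\lambda_2>1/2$. On such graphs, Eq. (4.8) replaces the factor $(\lambda^*)^k\le(d_j/m)^k$ by $1/(4k^4)$. Theorems 3 and 4 also cover every other connected simple graph.

Table 1 compares three choices of parameters in Lemma 5. The last column is the constant that the lemma yields in the upper bound $p(n,k)\le((C+o(1))k/n)^{3k-1}$. The comb does better than the other two by a factor exponential in $k$, and Theorem 3 shows that no graph does better on that scale.

Table 1: Three constructions for $k\to\infty$ and $s=n/k\to\infty$

| Shape | $r/k$ | $a/s$ | $b/s$ | $h/s$ | Constant |
|---|---|---|---|---|---|
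| Star of cliques | 1 | 0.667 | 0 | 0.333 | 1.890 |
| Cliques along a path | 1.165 | 0.572 | 0.286 | 0 | 1.813 |
| Optimal comb | 1.094 | 0.609 | 0.111 | 0.194 | 1.673 |

For $2\le k<n$, Theorems 2 and 3 give, on every connected simple graph and from every start,

$$\tau_X(\epsilon)\le2kn\Big((3k-1)\log\frac n{ck}+\log\frac1\epsilon\Big).$$

One may take $c=c_*-o(1)$ when $k\to\infty$ and $n/k\to\infty$. In that regime, no lower bound on $\mathcal P_L^k(X)$ depending only on $n$ and $k$ can give a larger constant.

This is a limit on the approach through Theorem 2, and we claim no lower bound on the mixing time itself. For the continuous-time chain, Hermon and Salez (2023) replace $\log(1/\mathcal P_L^k(X))$ by $\log\log(1/\mathcal P_L^k(X))$. Their bound is much smaller for large $k$, and a crude estimate of the probability suffices for it.

Two cases of the extremal problem remain open. We have not determined the best constants in Theorem 3 when $k$ or $n/k$ stays bounded. Nor have we determined the rate for graphs with at most $m$ edges when $m$ is a small constant multiple of $n^2/k$, the range between Theorem 4(a) and Theorem 3(iii).
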